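# A Short Proof of the Error Bounds for Gap Functions of Set-valued Vector Variational Inequalities under Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the theorem of Li and Mastroeni on global error bounds for gap functions of set-valued vector variational inequalities and their scalarizations. If the components of the mapping have nonempty values and their union is strongly monotone with modulus $\alpha$, then the gap function $h$ satisfies $h(x)+h(z)\ge\alpha\|x-z\|^2$ at any two feasible points. When a solution exists, this inequality yields at once the error bound, the uniqueness of the solution and the gap function property. No compactness or convexity is used. For components with nonempty, convex and weakly\* compact values, a separate elementary argument shows that the strong and weak gap functions coincide with those of Konnov's scalarization.

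**Keywords** Vector variational inequalities · Set-valued mappings · Strong monotonicity · Gap functions · Error bounds

## 1 Introduction

Vector variational inequalities go back to Giannessi [1]. As in the scalar case [2], they can be studied through a gap function, that is, a nonnegative function whose zeros are exactly the solutions. An error bound makes this description quantitative, by estimating the distance to the solution set in terms of the value of the function.

Throughout, $K$ is a nonempty closed convex set in a real Banach space $X$ with dual $X^*$, and $T_1,\dots,T_n,E:K\to2^{X^*}$ are mappings **with nonempty values**. We put

$$T(x)=\prod_{j=1}^nT_j(x),\qquad G_0(x)=\bigcup_{j=1}^nT_j(x),\qquad T_0(x)=\operatorname{conv}G_0(x),$$

and write $\langle t,u\rangle=(\langle t_1,u\rangle,\dots,\langle t_n,u\rangle)$ for $t\in T(x)$ and $u\in X$. The problems under study are the following.

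*Strong Vector Variational Inequality* (SVVI): determine $x^*\in K$ for which

$$\exists t^*\in T(x^*)\ \ \forall y\in K:\quad\langle t^*,y-x^*\rangle\notin-\operatorname{int}\mathbb R^n_+.$$

*Weak Vector Variational Inequality* (WVVI): determine $x^*\in K$ for which

$$\forall y\in K\ \ \exists t^*\in T(x^*):\quad\langle t^*,y-x^*\rangle\notin-\operatorname{int}\mathbb R^n_+.$$

Their solution sets are $S_{\rm SVVI}$ and $S_{\rm WVVI}$. For $n=1$ and $T_1=E$, the condition reads $\langle t^*,y-x^*\rangle\ge0$. This gives the scalar problems SVI$^E$ and WVI$^E$, with solution sets $S^E_{\rm SVI}$ and $S^E_{\rm WVI}$.

Gap functions for SVVI and WVVI were constructed by Yang and Yao [3]. For convex and weakly\* compact values, Konnov [4] reduced both problems to SVI$^{T_0}$. Under the same assumption, Li and Mastroeni [5] compared the vector and scalar gap functions. Their main theorem [5, Theorem 4.1] gives global error bounds for the square roots of four such functions, provided that solutions exist and that $G_0$, $T_0$ or $T_j$, according to the case, is strongly monotone.

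Later works vary the hypotheses or the gap function. Li, Huang and Yang [6] obtained bounds under strong pseudomonotonicity and showed, under certain conditions, that the strong gap function does not exceed the weak one. Aussel and Dutta [7] treated scalar set-valued problems. Charitha, Dutta and Lalitha [8] studied regularized gap functions and error bounds for vector problems. Our account of [6–8] rests on their abstracts and on [9]; the proof with which we compare ours in detail is that of [5].

The aim of this paper is to derive [5, Theorem 4.1], with the same constants, from one symmetric inequality that follows directly from the definitions. The device is to test each of two points against the other and add. It is the classical uniqueness argument for variational inequalities [10], and its use for approximate solutions is familiar from the theory of well-posedness (see, for example, [11]). Our contribution is the observation that, applied to the gap functions themselves, it makes all the preliminary results of [5] unnecessary for the error bounds.

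Section 2 contains the definitions and Sect. 3 the whole proof. In Sect. 4, which is independent of Sect. 3, we also recover the gap function and equivalence theorems of [4, 5], where monotonicity is not assumed.

## 2 Gap Functions for the Vector and Scalar Problems

In this section, we collect the notions of [5] that occur in the main theorem. Let $B_x^T$ be the set of all maps from $K$ to $T(x)$. For $x\in K$, put

$$\varphi_T(x)=\inf_{t\in T(x)}\ \sup_{y\in K}\ \min_{1\le j\le n}\langle t_j,x-y\rangle,\tag{1}$$

$$\phi_T(x)=\inf_{t\in B_x^T}\ \sup_{y\in K}\ \min_{1\le j\le n}\langle t_j(y),x-y\rangle.\tag{2}$$

The choice $y=x$ shows that both functions take values in $[0,+\infty]$. They are linked to SVVI and WVVI, respectively, by the equivalence

$$\langle t,y-x\rangle\notin-\operatorname{int}\mathbb R^n_+\iff\min_{1\le j\le n}\langle t_j,x-y\rangle\le0.\tag{3}$$

For $n=1$ and $T_1=E$, the functions (1) and (2) are denoted by $p_E$ and $q_E$. Thus,

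$$p_E(x)=\inf_{f\in E(x)}\ \sup_{y\in K}\ \langle f,x-y\rangle.$$

**Definition 2.1** The mapping $E$ is *strongly monotone* with modulus $\alpha>0$ when

$$\langle f-e,x-z\rangle\ge\alpha\|x-z\|^2,\qquad\forall x,z\in K,\ f\in E(x),\ e\in E(z).$$

**Definition 2.2** A function $h:K\to[0,+\infty]$ has a *global error bound* with constant $\mu>0$ when its zero set $Z$ is nonempty and $d(x,Z)\le\mu h(x)$ for every $x\in K$.

## 3 Error Bounds for Gap Functions under Strong Monotonicity

In this section, we prove the main result. Nothing is required of the sets $T_j(x)$ except that they be nonempty.

**Theorem 3.1** *Let $(h,S)$ be either $(\varphi_T,S_{\rm SVVI})$ or $(\phi_T,S_{\rm WVVI})$, and let $G_0$ be strongly monotone with modulus $\alpha>0$. Then*

$$h(x)+h(z)\ge\alpha\|x-z\|^2,\qquad\forall x,z\in K.\tag{4}$$

*If, in addition, $S$ contains a point $x^*$, then $S=\{x\in K:h(x)=0\}=\{x^*\}$ and*

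$$\|x-x^*\|\le\sqrt{h(x)/\alpha},\qquad\forall x\in K.\tag{5}$$

*Proof* Every functional $t_j$ or $t_j(y)$ in (1) or (2) belongs to $G_0(x)$. Keeping only $y=z$ in the supremum, we get

$$h(x)\ge\inf_{f\in G_0(x)}\langle f,x-z\rangle.$$

Exchange $x$ and $z$ and add, noting that neither infimum is $+\infty$. This gives

$$h(x)+h(z)\ \ge\inf_{f\in G_0(x),\ e\in G_0(z)}\langle f-e,x-z\rangle\ \ge\ \alpha\|x-z\|^2,$$

which is (4).

Next, $h$ vanishes on $S$. Indeed, a solution comes with an element $t^*$, or a map $y\mapsto t^*(y)$, for which the supremum in (1), or in (2), is nonpositive by (3). Hence (4) with $z=x^*$ is (5). By (5), $h$ has no zero other than $x^*$, so that $\{x^*\}\subseteq S\subseteq\{h=0\}\subseteq\{x^*\}$. $\square$

The theorem of Li and Mastroeni is a special case.

**Corollary 3.1** (cf. [5, Theorem 4.1]) *In each of the following cases, the indicated function has a global error bound with constant $1/\sqrt\alpha$, and its zero set is the indicated solution set:*

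(i) *$\sqrt{\varphi_T}$, when $G_0$ is strongly monotone with modulus $\alpha$ and $S_{\rm SVVI}\ne\emptyset$;*

(ii) *$\sqrt{p_{T_0}}$, when $T_0$ is strongly monotone with modulus $\alpha$ and $S^{T_0}_{\rm SVI}\ne\emptyset$;*

(iii) *$\sqrt{p_{G_0}}$, when $G_0$ is strongly monotone with modulus $\alpha$ and $S^{G_0}_{\rm SVI}\ne\emptyset$;*

(iv) *$\sqrt{p_{T_j}}$, when $T_j$ is strongly monotone with modulus $\alpha$ and $S^{T_j}_{\rm SVI}\ne\emptyset$.*

*Proof* Case (i) is Theorem 3.1. For (ii)–(iv), apply that theorem with $n=1$, the single component being $T_0$, $G_0$ or $T_j$. $\square$

**Remark 3.1** The nonemptiness of the solution sets is a standing assumption of [5, Sect. 4], so Corollary 3.1 adds no hypothesis. It drops the convexity and weak\* compactness of the values assumed there. Theorem 3.1 also gives the corresponding statements for $\phi_T$ and $q_E$, for which a solution of the weak problem suffices. The strongly pseudomonotone setting of [6] is not treated here.

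**Remark 3.2** Both proofs apply strong monotonicity to a feasible point and a solution. The proof in [5] needs four further ingredients:

- the weak\* compactness of $T(x)$ and $T_0(x)$ [5, Lemma 2.1];
- the attainment of the infima defining $\varphi_T$ and $p_{T_0}$;
- the prior identification of the zeros with the solutions [5, Theorems 2.1(i) and 3.2, Corollary 3.3];
- separate estimates for the vector and scalar cases.

None of these occurs above. The first two disappear because infima are added without being attained. The third becomes a consequence of the error bound. The fourth disappears because the scalar problems, including the one with the possibly nonconvex values $G_0(x)$, are the case $n=1$.

**Remark 3.3** The estimate (5) is sharp. Take $X=\mathbb R$, $K=[0,1]$, $n=1$ and $T_1(x)=\{\alpha x\}$. Then $x^*=0$, all the functions above equal $\alpha x^2$, and (5) is an equality. In this example $p_{T_0}$ itself has no global error bound. Therefore, [5, Corollary 4.1] should be read with $\sqrt{p_{T_0}}$ and $\sqrt{p_{G_0}}$ in place of $p_{T_0}$ and $p_{G_0}$.

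## 4 Equivalence of SVVI and WVVI via Scalarization

In this section, we drop monotonicity and return to convex and weakly\* compact values. The gap function property, the equivalence of the problems and the comparison of their gap functions then follow from one cycle of implications.

The only step that is not immediate is the next lemma, a special case of Kneser's minimax theorem [12]. For completeness, we prove it by the classical nearest-point method (cf. [13]). We write $s_+=\max\{s,0\}$.

**Lemma 4.1** *Let $C\subseteq X^*$ be nonempty, convex and weakly\* compact, let $D\subseteq X$ be convex, and let $r\in\mathbb R$. Suppose that every $d\in D$ admits $e\in C$ with $\langle e,d\rangle\le r$. Then some $f\in C$ satisfies $\langle f,d\rangle\le r$ for all $d\in D$.*

*Proof* By compactness, it is enough to treat finitely many points $d_1,\dots,d_m\in D$. Let $f$ minimize over $C$ the weakly\* continuous function

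$$Q(f)=\sum_{i=1}^m\big(\langle f,d_i\rangle-r\big)_+^2,$$

and put $a_i=(\langle f,d_i\rangle-r)_+$. Suppose that some $a_i$ is positive. The hypothesis, applied to $\sum_ia_id_i/\sum_ia_i\in D$, gives $e\in C$ with $\sum_ia_i(\langle e,d_i\rangle-r)\le0$. The derivative of $\tau\mapsto Q(f+\tau(e-f))$ at $\tau=0$ is then

$$2\sum_ia_i\langle e-f,d_i\rangle=2\sum_ia_i\big(\langle e,d_i\rangle-r\big)-2\sum_ia_i^2<0.$$

Since $C$ is convex, this contradicts the minimality of $f$. Hence all the $a_i$ vanish. $\square$

**Theorem 4.1** *Let all the sets $T_j(x)$, $x\in K$, $1\le j\le n$, be nonempty, convex and weakly\* compact, and put*

$$g(x)=\sup_{y\in K}\ \min_{f\in T_0(x)}\langle f,x-y\rangle.$$

*Then:*

(i) *$p_{T_0}=\varphi_T=\phi_T=q_{T_0}=g$ on $K$;*

(ii) *$S^{T_0}_{\rm SVI}=S_{\rm SVVI}=S_{\rm WVVI}=S^{T_0}_{\rm WVI}=\{x\in K:g(x)=0\}$.*

*Proof* Fix $x\in K$. As the sets $T_j(x)$ are nonempty and convex, $T_0(x)$ consists of the sums $\sum_j\lambda_jt_j$, with $\lambda$ in the unit simplex and $t\in T(x)$. It is thus a continuous image of a compact set, hence weakly\* compact, and the minimum defining $g$ is attained. For $r\in\mathbb R$, consider the conditions

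(a) $\exists f\in T_0(x)\ \ \forall y\in K:\ \langle f,x-y\rangle\le r$;

(b) $\exists t\in T(x)\ \ \forall y\in K:\ \min_j\langle t_j,x-y\rangle\le r$;

(c) $\forall y\in K\ \ \exists t\in T(x):\ \min_j\langle t_j,x-y\rangle\le r$;

(d) $\forall y\in K\ \ \exists f\in T_0(x):\ \langle f,x-y\rangle\le r$.

Writing $f=\sum_j\lambda_jt_j$, we see that (a) implies (b), because a minimum does not exceed a weighted mean. Clearly, (b) implies (c). Since $t_j\in T_0(x)$, (c) implies (d). Lemma 4.1 with $C=T_0(x)$ and $D=x-K$ shows that (d) implies (a). Moreover, (d) means that $g(x)\le r$. Each of the four conditions is therefore equivalent to $g(x)\le r$.

By (1) and (2), the infima of the numbers $r$ satisfying (a), (b), (c), (d) are $p_{T_0}(x)$, $\varphi_T(x)$, $\phi_T(x)$, $q_{T_0}(x)$, respectively, with $\inf\emptyset=+\infty$. This proves (i). For $r=0$, the four conditions say, by (3), that $x$ solves SVI$^{T_0}$, SVVI, WVVI, WVI$^{T_0}$, respectively. Since $g\ge0$, (ii) follows. $\square$

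**Remark 4.1** Theorem 4.1 contains Theorem 2.1 and Corollary 3.5 of [5] and, for $n=1$, Theorems 3.2 and 3.3 of that paper. It also shows that the two inequalities of [5, Theorem 3.4] are equalities.

**Remark 4.2** The equality of the four solution sets is due to Konnov [4], and the comparison $\varphi_T\le\phi_T$ appears in [6]. For scalar problems, the sup–inf function $g$ is that of Aussel and Dutta [7]. It is combined with a minimax theorem, in order to pass from weak to strong solutions, in [9, proof of Theorem 7].
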